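# Minimax Rates for Dynamic Covariance Matrix Estimation with High-Frequency Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariance of asset returns changes with the state of the market. Jiang, Liu and Tang (2024) estimate the conditional mean of the daily integrated covariance matrix of $p$ assets, given a scalar state variable, from $N$ days of $n$ noisy prices. Their uniform error bound is $(\Lambda/N)^{2/5}+\Lambda^{1/2}n^{-1/6}$, where $\Lambda=\log(pN)$. We show that the minimax rate is $(\Lambda/N)^{2/5}+n^{-1}$. This assumes driftless prices with bounded volatility, serially uncorrelated sub-Gaussian noise, exogenous trading times, a target with bounded second derivatives, geometric mixing, and $\log p\le N^{1-\gamma}$ for some $\gamma>0$. The state variable must be known at the open and must not cluster locally. If it may cluster, an additional logarithmic factor is unavoidable. More generally, we give upper and lower bounds for any smoothness, state dimension, noise level and amount of unexplained volatility. They match whenever the rate exceeds an explicit threshold, and they show that overnight price moves can change the rate. We also give upper bounds for state variables that depend on same-day prices and for minimum-variance portfolios.

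**Keywords:** Dynamic covariance estimation; High-dimensional data; Microstructure noise; Minimax rate; Minimum-variance portfolio; Overnight returns.

## 1 Introduction

Portfolio choice and risk measurement require a covariance matrix, and that matrix depends on market conditions. One way to model the dependence is to treat the matrix as a smooth function of observed state variables. Chen and Leng (2016) and Chen et al. (2019) develop this approach for large matrices and low-frequency returns.

Intraday prices give much more information about each day's covariance, but they are noisy and asynchronous. From $n$ prices on one day, the best possible rate is $n^{-1/4}$ (Gloter and Jacod, 2001). Realized kernels and pre-averaging attain it (Barndorff-Nielsen et al., 2008; Jacod et al., 2009). Tao et al. (2013) and Shin et al. (2023) give high-dimensional versions.

Jiang, Liu and Tang (2024), hereafter JLT, combine the two ideas. They compute a two-scale estimate for each of $N$ days and smooth these estimates against a state variable such as the VIX. Write $\Lambda=\log(pN)$. Their main result (Theorem 1 and Corollary 2 in the preprint numbering) bounds the elementwise error, uniformly in the state, by a multiple of

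$$
(\Lambda/N)^{2/5}+\Lambda^{1/2}n^{-1/6}. \tag{1}
$$

The second term is the largest error made on any single day. Substituting a rate-optimal daily estimator would reduce it to $\Lambda^{1/2}n^{-1/4}$, and the single-day lower bound prevents this argument from going much further.

Other studies of estimated daily volatilities include Corradi et al. (2011), who give conditions under which the measurement error is negligible in nonparametric prediction, and Yuan et al. (2026), who bound its effect in a matrix autoregression. Guo et al. (2026) pool days to estimate a mean intraday correlation curve. We know of no minimax theory for the problem of JLT.

We determine the minimax rate for this problem. Suppose that the state is $d$-dimensional and the target has smoothness $\beta$. Let $\sigma$ be the noise level, let $\tau$ bound the part of the daily matrix that the state does not explain, and let $\kappa\in[1,\log N]$ measure local clustering of the state. Put $\omega=0$ if prices are continuous across days and $\omega=1$ if overnight moves are allowed. The rate is

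$$
r_\omega=\left\{\Big(\kappa\tau^2+\frac{\sigma}{\sqrt n}+\frac1n\Big)\frac{\Lambda}{N}\right\}^{\frac{\beta}{2\beta+d}}
+\omega\left(\frac{\sigma^4\Lambda}{n^2N}\right)^{\frac{\beta}{4\beta+d}}+\frac1n. \tag{2}
$$

Our conditions include zero drift, as in JLT, and a state that is known at the open (half a day earlier when $\omega=0$). The upper and lower bounds match when $\log p\le N^{1-\gamma}$ and $r_\omega\ge(\Lambda\log^4N/N)^{\beta/d}$. Three consequences follow.

1. For $d=1$, $\beta=2$, $\tau\asymp1$ and $\kappa=1$, the rate is $(\Lambda/N)^{2/5}+n^{-1}$. Thus $(\Lambda/N)^{2/5}$ is attainable exactly when $n\gtrsim(N/\Lambda)^{2/5}$, whereas (1) reaches it only when $n\gtrsim\Lambda^3(N/\Lambda)^{12/5}$. No relation between $p$ and $n$ is needed.
2. When $\tau$ is small, intraday data improve on the usual nonparametric rate. Overnight moves then create a separate regime, given by the middle term of (2).
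3. Geometric strong mixing alone corresponds to $\kappa=\log N$. The resulting logarithmic factor cannot be removed.

If the state may depend arbitrarily on same-day prices, we still replace $\Lambda^{1/2}n^{-1/6}$ by $(\log N)^{1/2}n^{-1/4}$, provided $\log N\le\sqrt n$. We do not claim that this last bound is optimal.

The upper bounds use the fact that realized-variance errors are uncorrelated across days, which goes back at least to Barndorff-Nielsen and Shephard (2002). Averaging does not remove bias, so we need a daily estimator with very little of it. We apply the autocovariance correction of Zhou (1996) to block-averaged prices. Related uses of local averages appear in Christensen et al. (2010) and Mykland et al. (2019). What we add is a choice of blocks near the day boundaries, together with lower bounds showing that the resulting rates are sharp. Phase transitions of a similar kind occur for functional data (Cai and Yuan, 2011).

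Section 2 defines the model and the estimator, and Section 3 describes the portfolio. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Dynamic integrated covariance modeling

### 2.1 Overview

Time is measured in days, and day $k$ is the interval $(k-1,k]$. Let $\mathbf B$ be a $p$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and let $\boldsymbol\Sigma_t$ be predictable and positive semidefinite. The log-prices satisfy

$$
\mathbf X_t=\mathbf O_k+\int_{k-1}^t\boldsymbol\Sigma_s^{1/2}\,d\mathbf B_s,\qquad t\in(k-1,k],
$$

where $\mathbf O_k$ is the opening price. The model of JLT has $\mathbf O_k=\mathbf X_{k-1}$. Volatility may depend on past prices and need not be continuous.

Each asset has its own finite set of observation times, at which we see $Y_{i,t}=X_{i,t}+\epsilon_{i,t}$. We also see a state variable $\mathbf U_k\in\Omega=[0,1]^d$ for each day. The daily integrated covariance matrix (ICM) and the target are

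$$
\overline{\boldsymbol\Sigma}_k=\int_{k-1}^k\boldsymbol\Sigma_t\,dt,\qquad
\boldsymbol\Sigma(\mathbf u)=E(\overline{\boldsymbol\Sigma}_k\mid\mathbf U_k=\mathbf u),
$$

and the target is assumed not to depend on $k$. We write $\|\cdot\|_\infty$ for the largest absolute entry and $\|\mathbf F\|_\Omega=\sup_{\mathbf u\in\Omega}\|\mathbf F(\mathbf u)\|_\infty$.

### 2.2 Recovering the daily ICM

Let $I_r=(t_{r-1},t_r]$, $r=1,\dots,R$, be consecutive blocks. The $i$th coordinate of $\overline{\mathbf Y}_r$ is the average of the prices of asset $i$ observed in $I_r$. Define

$$
\mathbf T_k=\sum_{r=2}^{R-2}(\overline{\mathbf Y}_{r+1}-\overline{\mathbf Y}_r)(\overline{\mathbf Y}_{r+2}-\overline{\mathbf Y}_{r-1})',\qquad
\widetilde{\boldsymbol\Sigma}_k=\tfrac12(\mathbf T_k+\mathbf T_k'). \tag{3}
$$

The two factors in each summand use different blocks, so noise causes no bias. The second factor spans the first, so no synchronization is needed.

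Let $M$ and $\sigma$ be the bounds in Section 4.1, and let $\Delta$ be the smallest power of $1/2$ that is at least $2M/n+\sigma/\sqrt n$. We use two partitions. They are described for the day $(0,1]$ and are translated to day $k$.

- **Straddling blocks**, for prices that are continuous across days. Put $\delta=M/n$. The blocks are $(-\Delta,0]$, then $(0,\delta]$, then $1/\Delta$ equal blocks covering $(\delta,1-\delta]$, then $(1-\delta,1]$, and finally $(1,1+\Delta]$.
- **Graded blocks**, which stay within the day. Let $\delta\in[M/n,\Delta]$ be a power of $1/2$. The endpoints are the multiples of $\Delta$ in $[0,1]$, together with $2^l\delta$ and $1-2^l\delta$ for all integers $l\ge0$ with $2^l\delta<\Delta$. From either end of the day, the lengths are $\delta,\delta,2\delta,4\delta,\dots$ until they reach $\Delta$.

### 2.3 Estimating $\boldsymbol\Sigma(\mathbf u)$

We smooth by piecewise polynomial least squares; see Cattaneo and Farrell (2013) for such estimators. Let $1/h$ be an integer, put $m=Nh^d$, and partition $\Omega$ into cubes $Q=\mathbf z_Q+h[0,1]^d$. Let $\boldsymbol\phi$ be the vector of monomials of degree less than $\beta$, and set $\boldsymbol\phi_Q(\mathbf u)=\boldsymbol\phi\{(\mathbf u-\mathbf z_Q)/h\}1\{\mathbf u\in Q\}$. Sums over days run from $k=2$ to $N-1$. For $\mathbf u\in Q$, define

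$$
\widehat{\boldsymbol\Sigma}(\mathbf u)=\sum_kW_k(\mathbf u)\widetilde{\boldsymbol\Sigma}_k,\qquad
W_k(\mathbf u)=\frac1m\boldsymbol\phi_Q(\mathbf u)'\mathbf H_Q^{-1}\boldsymbol\phi_Q(\mathbf U_k), \tag{4}
$$

where $\mathbf H_Q=m^{-1}\sum_k\boldsymbol\phi_Q(\mathbf U_k)\boldsymbol\phi_Q(\mathbf U_k)'$. If $\mathbf H_Q$ is singular, we use its Moore–Penrose inverse.

## 3 Portfolio analysis with the dynamic ICM

Suppose that a portfolio is held for $N^*$ days with state values $\mathbf u_1,\dots,\mathbf u_{N^*}$. Its risk is $\mathcal R(\mathbf w)=\mathbf w'\boldsymbol\Sigma^*\mathbf w$, where $\boldsymbol\Sigma^*=\sum_l\boldsymbol\Sigma(\mathbf u_l)$. As in Fan, Li and Yu (2012) and JLT, we restrict gross exposure. For $\bar c\ge1$, let $\mathbf w^*$ minimize $\mathcal R$ over

$$
\{\mathbf w:\mathbf w'\mathbf 1=1,\ \|\mathbf w\|_1\le\bar c\}.
$$

Let $\widehat{\boldsymbol\Sigma}^*$ be a positive semidefinite matrix nearest to $\sum_l\widehat{\boldsymbol\Sigma}(\mathbf u_l)$ in $\|\cdot\|_\infty$. The estimated portfolio $\widehat{\mathbf w}$ minimizes $\widehat{\mathcal R}(\mathbf w)=\mathbf w'\widehat{\boldsymbol\Sigma}^*\mathbf w$ over the same set.

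## 4 Theory

### 4.1 Conditions

Fix $M\ge8$, $\beta>0$ and $d\ge1$. The parameters $\sigma\in[0,M]$, $\tau\in[0,2M]$ and $\kappa\in[1,\log N]$ may vary with $(N,n,p)$.

**(C1)** Almost surely, $\|\boldsymbol\Sigma_t\|_\infty\le M$ and $\|\overline{\boldsymbol\Sigma}_k-\boldsymbol\Sigma(\mathbf U_k)\|_\infty\le\tau$.

**(C2)** Each $\epsilon_{i,t}$ is $\mathcal F_t$-measurable, and $E(e^{x\epsilon_{i,t}}\mid\mathcal F_{t-})\le e^{\sigma^2x^2/2}$ for all real $x$.

**(C3)** The observation times are $\mathcal F_0$-measurable. Every interval $(s,s+M/n]\subset(0,N]$ contains an observation time of each asset.

**(C4)** The sequence $(\mathbf U_k)$ is stationary, with marginal density between $1/M$ and $M$ on $\Omega$. The sequence $(\overline{\boldsymbol\Sigma}_k,\mathbf U_k)$ has strong mixing coefficients $\alpha(j)\le e^{-j/M}$. Every cube $Q\subset\Omega$ of volume $|Q|\ge1/N$ satisfies

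$$
\sum_{j\ge1}\min\{P(\mathbf U_1\in Q,\mathbf U_{1+j}\in Q),\ \alpha(j)\}\le M\kappa|Q|. \tag{5}
$$

**(C5)** With $b=\lceil\beta\rceil-1$, all partial derivatives of order $b$ of the entries of $\boldsymbol\Sigma(\cdot)$ are Hölder continuous with exponent $\beta-b$ and constant $M$.

**(C6)** $\Lambda\log^4N\le N$ and $n\ge64M^2$.

We also use two timing conditions.

**(T0)** For $k\ge2$, $\mathbf O_k=\mathbf X_{k-1}$ and $\mathbf U_k$ is $\mathcal F_{k-3/2}$-measurable.

**(T1)** For $k\ge2$, $\mathbf U_k$ is $\mathcal F_{k-1}$-measurable. The opening prices are unrestricted.

Given (C6), let $\mathcal P_\omega$ be the class of models satisfying (C1)–(C5) and (T$\omega$). Then $\mathcal P_0\subset\mathcal P_1$.

The second bound in (C1) is automatic when $\tau=2M$. At the other extreme, Model 1 in the simulations of JLT has $\tau=0$. Condition (C2) covers their noise model and allows correlation across assets. Condition (C6) is stronger than their restriction on $(p,N)$ by a power of $\log N$, but it drops their requirement $\log p=o(n^{1/3})$.

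Inequality (5) only records how much the state clusters. Indeed,

$$
\sum_{j\ge1}\min(x,e^{-j/M})\le Cx\log(e/x),\qquad 0<x\le1.
$$

Hence, after enlarging $M$, (5) always holds with $\kappa=\log N$. It holds with $\kappa=1$ when the pairs $(\mathbf U_1,\mathbf U_{1+j})$ have uniformly bounded densities.

JLT impose exogeneity of the state through a moment condition given $\mathbf U_k$. We use the timing conditions instead. Condition (T1) covers the previous close of the VIX. A state process independent of $\mathbf B$ and the noise can be included in $\mathcal F_0$, and then meets both measurability requirements. Theorem 2 uses neither timing condition.

Below, $q>0$ is arbitrary. The constants $C,c>0$, and the threshold implied by "$N$ large", depend only on $(M,\beta,d,q)$ and, where it appears, on $\gamma$.

### 4.2 Results for the estimation of the ICM function

The first proposition separates the daily error into a small bias and a centered part.

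**Proposition 1.** *Assume (C1)–(C3) and (C6), and let $2\le k\le N-1$. For straddling blocks, assume also that prices are continuous across days. Then*

$$
\widetilde{\boldsymbol\Sigma}_k-\overline{\boldsymbol\Sigma}_k=\mathbf b_k+\mathbf e_k,\qquad\|\mathbf b_k\|_\infty\le4M\delta .
$$

*If $(t_0,t_R]$ is the union of the blocks for day $k$, each entry $e_k$ of $\mathbf e_k$ is $\mathcal F_{t_R}$-measurable and satisfies*

$$
E(e^{xe_k}\mid\mathcal F_{t_0})\le e^{Cvx^2},\qquad|x|\le c/\sqrt v. \tag{6}
$$

*Here $v=\Delta$ for straddling blocks and $v=\Delta+\sigma^4/(n\delta)^2$ for graded blocks. For graded blocks with $\delta=\Delta$, the inequality holds with $v=\Delta$ for all $|x|\le c/\Delta$.*

The second proposition concerns the latent daily matrices. Put $\mathbf Z_k=\overline{\boldsymbol\Sigma}_k-\boldsymbol\Sigma(\mathbf U_k)$ and $N_Q=\sum_k1\{\mathbf U_k\in Q\}$.

**Proposition 2.** *Assume (C1) and (C4), and let $m\ge\Lambda\log^4N$ with $N$ large. With probability at least $1-(pN)^{-q}$, for every cube $Q$ of the partition and every coordinate $g$ of $\boldsymbol\phi_Q$,*

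$$
N_Q\le Cm,\qquad\lambda_{\min}(\mathbf H_Q)\ge c,\qquad
\Big\|\frac1m\sum_kg(\mathbf U_k)\mathbf Z_k\Big\|_\infty\le C\tau\sqrt{\frac{\kappa\Lambda}{m}}.
$$

Together they give the main upper bound.

**Theorem 1.** *Assume (C6), and let $m\ge\Lambda\log^4N$ with $N$ large. For $\omega=0$, use straddling blocks. For $\omega=1$, use graded blocks, with $\delta$ the smallest power of $1/2$ that is at least $M/n+\sigma n^{-1/2}(\Lambda/m)^{1/4}$. For every model in $\mathcal P_\omega$, with probability at least $1-(pN)^{-q}$,*

$$
\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\Omega\le C\left\{h^\beta+\sqrt{\frac{(\kappa\tau^2+\Delta)\Lambda}{m}}+\omega\frac{\sigma}{\sqrt n}\Big(\frac\Lambda m\Big)^{1/4}+\frac1n\right\}. \tag{7}
$$

**Corollary 1.** *Assume (C6) with $N$ large. Put $\bar r_\omega=r_\omega+(\Lambda\log^4N/N)^{\beta/d}$, take $1/h=\max\{1,\lfloor\bar r_\omega^{-1/\beta}\rfloor\}$, and use the blocks of Theorem 1. Then*

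$$
\sup_{P\in\mathcal P_\omega}P\big(\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\Omega>C\bar r_\omega\big)\le(pN)^{-q}.
$$

A state such as the same-day VIX may select days on which the estimation errors share a sign. The next theorem allows this.

**Theorem 2.** *Assume (C1)–(C6), with no timing condition, and let $m\ge\Lambda\log^4N$ with $N$ large. Use graded blocks with $\delta=\Delta$. With probability at least $1-(pN)^{-q}$,*

$$
\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\Omega\le C\left\{h^\beta+\tau\sqrt{\kappa\Lambda/m}+\sqrt{\Delta\log N}+\Delta\log N\right\}.
$$

When $\log N\le\sqrt n$, the last two terms are $O\{(\log N)^{1/2}n^{-1/4}\}$, whatever the value of $p$. We now turn to the lower bound.

**Theorem 3.** *Let $\gamma\in(0,1)$ and $\omega\in\{0,1\}$. Suppose that $\log p\le N^{1-\gamma}$, $n\ge64M^2$ and $r_\omega\ge(\Lambda\log^4N/N)^{\beta/d}$. For $N$ large,*

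$$
\inf_{\check{\boldsymbol\Sigma}}\sup_{P\in\mathcal P_\omega}P\big(\|\check{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\Omega\ge c\,r_\omega\big)\ge\tfrac12,
$$

*where the infimum is over all estimators based on the observed prices and states. Hence $r_\omega$ is the minimax rate under these conditions.*

**Corollary 2.** *Let $\tau=2M$, $\log p\le N^{1-\gamma}$ and $n\ge64M^2$, with $N$ large. The minimax rate over both $\mathcal P_0$ and $\mathcal P_1$ is*

$$
(\kappa\Lambda/N)^{\beta/(2\beta+d)}+n^{-1}.
$$

For $\kappa=1$, this is the sup-norm regression rate of Stone (1982), with $\log(pN)$ in place of $\log N$, plus $n^{-1}$.

For $\kappa=\log N$, $d=1$ and $\beta=2$, the rate is at least $(\Lambda\log N/N)^{2/5}$, however large $n$ is. The models that prove this have a uniformly distributed state, Gaussian noise, and a smooth target with eigenvalues in $[1/2,3/2]$. So the first term of (1) cannot hold uniformly under geometric strong mixing alone. A restriction such as bounded joint densities has to be added.

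To see the effect of overnight moves, take $\tau=0$, $\sigma\asymp1$, $d=1$, $\beta=2$ and $\log p\le N^{1-\gamma}$. With $N_\circ=N/\Lambda$, the minimax rates are as follows.

| Range of $n\ge64M^2$ | Continuous prices | Overnight moves |
|---|---|---|
| $n\le N_\circ^{2/5}$ | $n^{-1}$ | $n^{-1}$ |
| $N_\circ^{2/5}\le n\le N_\circ^{1/2}$ | $n^{-1}$ | $(N_\circ n^2)^{-2/9}$ |
| $N_\circ^{1/2}\le n\le N_\circ^{8/11}$ | $N_\circ^{-2/5}n^{-1/5}$ | $(N_\circ n^2)^{-2/9}$ |
| $N_\circ^{8/11}\le n\le N_\circ^{7}$ | $N_\circ^{-2/5}n^{-1/5}$ | $N_\circ^{-2/5}n^{-1/5}$ |

All the lower bounds use $\mathcal F_0$-measurable states. The difference between the columns is therefore due to the overnight moves, and not to the different measurability requirements in (T0) and (T1).

### 4.3 Results on portfolio estimation

The gross-exposure inequality of Fan, Zhang and Yu (2012) transfers the new rate to portfolios.

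**Theorem 4.** *In the setting of Corollary 1, for every model in $\mathcal P_\omega$, the following holds with probability at least $1-(pN)^{-q}$. For all $\bar c\ge1$ and $\mathbf u_1,\dots,\mathbf u_{N^*}\in\Omega$,*

$$
|\widehat{\mathcal R}(\widehat{\mathbf w})-\mathcal R(\widehat{\mathbf w})|+\mathcal R(\widehat{\mathbf w})-\mathcal R(\mathbf w^*)\le C\bar c^{\,2}N^*\bar r_\omega .
$$

*If also $\inf_{\mathbf u}\lambda_{\min}\{\boldsymbol\Sigma(\mathbf u)\}\ge\lambda_0>0$, then $\|\widehat{\mathbf w}-\mathbf w^*\|_2^2\le C\bar c^{\,2}\bar r_\omega/\lambda_0$.*

No sparsity or irrepresentability condition is needed. Unlike the portfolio results of JLT, this theorem does not address recovery of the support.

## 5 Discussion

For a predetermined state, the single-day rate $n^{-1/4}$ does not limit the estimation of a dynamic ICM. The only error that persists as days accumulate comes from volatility near the day boundaries, which cannot be assigned to the correct day.

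The results have several limits. Zero drift matters, because a drift can create a bias that averaging does not remove. The tuning parameters depend on the class parameters, and we have not studied adaptation or finite-sample performance. The lower bounds are worst-case statements; in particular, the term $n^{-1}$ uses a grid with no observation exactly at the close. Finally, we have not determined the minimax rate when $r_\omega<(\Lambda\log^4N/N)^{\beta/d}$, or for the larger class of Theorem 2.

## Appendix

Write $\lambda=\Lambda/N$. By (C6) and the definition of $\Delta$,

$$
\Delta\le1/4,\qquad\Delta\asymp\sigma n^{-1/2}+n^{-1},\qquad\sigma^2/n\le\Delta^2 .
$$

### A.1 Proof of Proposition 1

Fix a day and a pair $(i,j)$. Every σ-field on which we condition contains $\mathcal F_0$, so the observation times may be treated as fixed. In both partitions, each block has length $\ell_r\ge M/n$. By (C3), it contains at least $\lfloor n\ell_r/M\rfloor\ge n\ell_r/(2M)$ observations of each asset. On $(t_0,t_R]$, the increments of $\mathbf X$ are those of the continuous martingale $\int\boldsymbol\Sigma^{1/2}d\mathbf B$.

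Let $F_{i,r}(t)$ be the fraction of the observation times of asset $i$ in $I_r$ that are at least $t$. Put

$$
g_r=F_{i,r+1}-F_{i,r},\qquad G_r=F_{j,r+2}-F_{j,r-1}.
$$

Both functions take values in $[0,1]$. The function $g_r$ vanishes outside $I_r\cup I_{r+1}$, and $G_r=1$ on that set. The function $G_r$ vanishes outside $I_{r-1}\cup\dots\cup I_{r+2}$. The $(i,j)$ entry of $\mathbf T_k$ is $\sum_rP_rP_r^*$, where, with bars denoting block averages,

$$
P_r=\int g_r\,dX_i+\bar\epsilon_{i,r+1}-\bar\epsilon_{i,r},\qquad
P_r^*=\int G_r\,dX_j+\bar\epsilon_{j,r+2}-\bar\epsilon_{j,r-1}.
$$

*Step 1: centering.* Define

$$
D_r=P_rP_r^*-\int g_r(t)\Sigma^{ij}_t\,dt .
$$

This variable is $\mathcal F_{t_{r+2}}$-measurable. We claim that $E(D_r\mid\mathcal F_{t_{r-2}})=0$.

Since $g_rG_r=g_r$, the Itô isometry shows that the product of the two stochastic integrals has the same conditional mean as $\int g_r\Sigma_t^{ij}dt$. Next, (C2) implies $E(\epsilon_{i,t}\mid\mathcal F_{t-})=0$. The noise terms in $P_r$ and $P_r^*$ occur at different times, so their products have conditional mean zero.

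For the mixed terms, let $(K_s)$ be either stochastic integral as a process, and let $\epsilon_t$ be a noise term. Conditioning on $\mathcal F_t$ replaces $\epsilon_tK_{t_{r+2}}$ by $\epsilon_tK_t$. By continuity, $K_t$ is $\mathcal F_{t-}$-measurable, so this product also has conditional mean zero. This proves the claim.

*Step 2: bias.* The sum $\sum_{r=2}^{R-2}g_r=F_{i,R-1}-F_{i,2}$ lies in $[0,1]$. It equals one on $(t_2,t_{R-2}]$ and vanishes outside $(t_1,t_{R-1}]$. In both partitions, it therefore vanishes outside day $k$ and equals one on that day except on a set of length at most $4\delta$. Hence

$$
\Big|\sum_r\int g_r\Sigma_t^{ij}dt-\overline\Sigma_k^{ij}\Big|\le4M\delta .
$$

*Step 3: exponential moments.* Set

$$
a_r^2=\ell_r+\ell_{r+1}+\frac{\sigma^2}{n\ell_r}+\frac{\sigma^2}{n\ell_{r+1}},\qquad
a_r^{*2}=\sum_{l=r-1}^{r+2}\ell_l+\frac{\sigma^2}{n\ell_{r-1}}+\frac{\sigma^2}{n\ell_{r+2}},
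$$

and let $\nu_r=a_ra_r^*$. Work conditionally on $\mathcal F_{t_{r-2}}$.

A continuous martingale started at zero with quadratic variation at most $y$ has moment generating function at most $e^{x^2y/2}$. By (C2) and successive conditioning, the noise average in block $l$ satisfies the same bound with $y=2M\sigma^2/(n\ell_l)$. Thus, for $s\ge1$, the $L^s$ norms of $P_r$ and $P_r^*$ are at most $C\sqrt s\,a_r$ and $C\sqrt s\,a_r^*$.

Also $|\int g_r\Sigma_t^{ij}dt|\le M\nu_r$. By Cauchy–Schwarz, the $L^s$ norm of $D_r$ is at most $Cs\nu_r$. As $D_r$ is centered, expanding the exponential (see Vershynin, 2018, Proposition 2.7.1) gives

$$
E(e^{xD_r}\mid\mathcal F_{t_{r-2}})\le e^{C\nu_r^2x^2},\qquad|x|\le c/\nu_r .
$$

Within each residue class of $r$ modulo 4, these bounds can be applied by successive conditioning. Hölder's inequality over the four classes yields

$$
E\big(e^{x\sum_rD_r}\mid\mathcal F_{t_0}\big)\le\exp\Big(Cx^2\sum_r\nu_r^2\Big),\qquad|x|\le c/\max_r\nu_r. \tag{8}
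$$

By convexity, the bounds of Steps 2 and 3 survive averaging the $(i,j)$ and $(j,i)$ entries.

*Step 4: the two partitions.* For straddling blocks, all but two blocks have length between $\Delta/2$ and $\Delta$, and for these $\sigma^2/(n\ell_r)\le2\Delta$. The two short blocks have $\sigma^2/(n\delta)\le M$. They are separated by at least four blocks, so no summand involves both, and a block's noise enters only one factor of a summand. Consequently, $\nu_r^2\le C\Delta$ for the four summands involving a short block, and $\nu_r^2\le C\Delta^2$ for the other $O(1/\Delta)$ summands. Thus $\sum_r\nu_r^2\le C\Delta$.

For graded blocks, neighboring lengths differ by a factor of at most two, so $\nu_r\le C\{\ell_r+\sigma^2/(n\ell_r)\}$. Summing the geometric series at each end gives

$$
\sum_r\nu_r^2\le C\Big\{\Delta+\frac{\sigma^4}{n^2\Delta^3}+\frac{\sigma^4}{n^2\delta^2}\Big\}\le C\Big\{\Delta+\frac{\sigma^4}{n^2\delta^2}\Big\}.
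$$

Since $\max_r\nu_r^2\le\sum_r\nu_r^2$, inequality (8) implies (6). If $\delta=\Delta$, then $\nu_r\le C\Delta$ for all $r$, which gives the last assertion. ∎

### A.2 Proof of Proposition 2

We use Theorem 2 of Merlevède et al. (2009). Let $\xi_k$ be centered, bounded by $K$, and strongly mixing with $\alpha(j)\le e^{-j/M}$. Put

$$
v_0^2=\sup_k\Big\{\operatorname{Var}\xi_k+2\sum_{l>k}|\operatorname{Cov}(\xi_k,\xi_l)|\Big\}.
$$

Then, for $N\ge2$ and a constant $c$ depending only on $M$,

$$
P\Big(\Big|\sum_{k\le N}\xi_k\Big|\ge y\Big)\le\exp\Big\{-\frac{cy^2}{Nv_0^2+K^2+yK\log^2N}\Big\}.
$$

In particular, outside an event of probability $(pN)^{-q-3}$,

$$
\Big|\sum_k\xi_k\Big|\le C\big(v_0\sqrt{N\Lambda}+K\Lambda\log^2N\big). \tag{9}
$$

We also use the covariance inequality $|\operatorname{Cov}(\xi_k,\xi_{k+j})|\le4K^2\alpha(j)$.

Each entry of $m\mathbf H_Q$ is a sum $\sum_kg(\mathbf U_k)$ with $0\le g\le1_Q$. The lag-$j$ covariance of its terms is at most $\min\{Mh^d,4\alpha(j)\}$ in absolute value. Since $h^d\ge1/N$, we get $v_0^2\le Ch^d\log N$. By (9) and $m\ge\Lambda\log^4N$, every entry of $\mathbf H_Q$ is within $C(\log N)^{-3/2}$ of its mean.

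The density bounds and the linear independence of the monomials give $c\mathbf I\preceq E\mathbf H_Q\preceq C\mathbf I$. This proves the first two claims, because $N_Q/m$ is a diagonal entry of $\mathbf H_Q$.

Now let $\xi_k=g(\mathbf U_k)Z_k^{ij}$, where $g$ is a coordinate of $\boldsymbol\phi_Q$. These variables are centered and bounded by $\tau$. Their variance is at most $M\tau^2h^d$, and

$$
|\operatorname{Cov}(\xi_k,\xi_{k+l})|\le\tau^2\min\{P(\mathbf U_1\in Q,\mathbf U_{1+l}\in Q),\,4\alpha(l)\}.
$$

By (5), $v_0^2\le C\kappa\tau^2h^d$. Since $\Lambda\log^2N\le\sqrt{m\Lambda}$, inequality (9) gives $|\sum_k\xi_k|\le C\tau\sqrt{\kappa m\Lambda}$. A union bound over at most $CNp^2$ sums completes the proof. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

Let $\mathcal E$ be the event of Proposition 2 with $q+1$ in place of $q$. On $\mathcal E$, the weights in (4) reproduce polynomials of degree less than $\beta$, and $\sum_k|W_k(\mathbf u)|\le C$. Write

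$$
\widetilde{\boldsymbol\Sigma}_k=\boldsymbol\Sigma(\mathbf U_k)+\mathbf b_k+\mathbf Z_k+\mathbf e_k .
$$

By Taylor's theorem and (C5), each entry of $\boldsymbol\Sigma(\cdot)$ is within $Ch^\beta$ of such a polynomial on each cube. Hence, on $\mathcal E$,

$$
\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_\Omega\le C\Big\{h^\beta+\delta+\tau\sqrt{\kappa\Lambda/m}+\max_{Q,g}\Big\|\frac1m\sum_kg(\mathbf U_k)\mathbf e_k\Big\|_\infty\Big\}, \tag{10}
$$

where $g$ ranges over the coordinates of $\boldsymbol\phi_Q$. This step uses no timing condition.

Put $\mathcal G_k=\mathcal F_{k-3/2}$ if $\omega=0$, and $\mathcal G_k=\mathcal F_{k-1}$ if $\omega=1$. Then $\mathbf U_k$ is $\mathcal G_k$-measurable, and (6) holds given $\mathcal G_k$. Since $\Delta\le1/4$, the matrix $\mathbf e_k$ is $\mathcal G_{k+2}$-measurable. Let $\sum'$ denote a sum over the even days or over the odd days. For $|x|\le c/\sqrt v$, successive conditioning gives

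$$
E\exp\Big\{x{\sum}'g(\mathbf U_k)e_k-Cvx^2{\sum}'1\{\mathbf U_k\in Q\}\Big\}\le1 .
$$

Take $x=\pm c\sqrt{\Lambda/(mv)}$, which is allowed because $\Lambda\le m$. On $\mathcal E$ we have $N_Q\le Cm$. Markov's inequality therefore gives, for every $K>0$,

$$
P\Big(\mathcal E\cap\Big\{\Big|{\sum}'g(\mathbf U_k)e_k\Big|\ge K\sqrt{mv\Lambda}\Big\}\Big)\le2e^{-(cK-C)\Lambda}.
$$

Choose $K$ large and take a union bound over at most $CNp^2$ sums. With probability at least $1-(pN)^{-q}$, the event $\mathcal E$ holds and the last term of (10) is at most $C\sqrt{v\Lambda/m}$.

If $\omega=0$, then $v=\Delta$ and $\delta=M/n$, and (7) follows. If $\omega=1$, the chosen $\delta$ lies in $[M/n,\Delta]$ and satisfies

$$
\delta+\frac{\sigma^2}{n\delta}\sqrt{\frac\Lambda m}\le C\Big\{\frac1n+\frac\sigma{\sqrt n}\Big(\frac\Lambda m\Big)^{1/4}\Big\}.
$$

This again gives (7), and proves Theorem 1.

For Corollary 1, first suppose $\bar r_\omega\le1$. Then $\bar r_\omega^{1/\beta}\le h\le2\bar r_\omega^{1/\beta}$, so $m\ge N\bar r_\omega^{d/\beta}\ge\Lambda\log^4N$. By (2),

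$$
(\kappa\tau^2+\Delta)\lambda\le C\bar r_\omega^{\,2+d/\beta},\qquad\omega\sigma^4n^{-2}\lambda\le\bar r_\omega^{\,4+d/\beta}.
$$

Thus every term of (7) is at most $C\bar r_\omega$. If $\bar r_\omega>1$, then $h=1$, and (C6) shows that Theorem 1 applies and that the right side of (7) is bounded by a constant. ∎

### A.4 Proof of Theorem 2

Inequality (10) holds on $\mathcal E$, where $N_Q\le m_1:=\lfloor Cm\rfloor$ for every $Q$. Fix an entry, a deterministic set $\mathcal S$ of at most $m_1$ days, and deterministic signs $s_k$. The last assertion of Proposition 1 and successive conditioning give

$$
E\exp\Big(x\sum_{k\in\mathcal S}s_ke_k\Big)\le e^{C\Delta m_1x^2},\qquad|x|\le c/\Delta .
$$

So for any $z>0$, the sum exceeds $C(\sqrt{\Delta m_1z}+\Delta z)$ with probability at most $e^{-z}$.

There are at most $p^2(2N+1)^{m_1}$ choices of entry, set and signs. Since $\Lambda\le m$, we may take $z=Cm\log N$ in a union bound. With probability at least $1-(pN)^{-q-1}$, every entry and every such set then satisfy

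$$
\sum_{k\in\mathcal S}|e_k|\le Cm\big(\sqrt{\Delta\log N}+\Delta\log N\big).
$$

Apply this to the random sets $\{k:\mathbf U_k\in Q\}$ and substitute in (10). ∎

### A.5 Proof of Theorem 3

Let $\rho$ be the largest of

$$
\rho_1=(\kappa\tau^2\lambda)^{\frac\beta{2\beta+d}},\qquad
\rho_2=(\Delta\lambda)^{\frac\beta{2\beta+d}},\qquad
\rho_3=\omega(\sigma^4n^{-2}\lambda)^{\frac\beta{4\beta+d}},\qquad
\rho_4=n^{-1}.
$$

Then $\rho\asymp r_\omega$. Case $j$ below treats $\rho=\rho_j$.

In every model that we construct, all assets are observed at the times $k-1+(l-\frac12)/n$, $l=1,\dots,n$, with independent $N(0,\sigma^2)$ noise. The matrix $\boldsymbol\Sigma_t$ is diagonal with entries in $[1/2,3/2]$. All variables used to generate $\mathbf U_k$ and $\boldsymbol\Sigma_t$ are $\mathcal F_0$-measurable and independent of $\mathbf B$ and the noise. Except in Case 3, prices are continuous across days, so the models belong to $\mathcal P_0$.

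**The hypotheses.** Fix an odd $C^\infty$ function $\psi$ supported in $(-1/2,1/2)^d$ with $\sup|\psi|=1$. Let

$$
h=c_1\rho^{1/\beta},\qquad\eta=c_\psi h^\beta .
$$

The constant $c_\psi\le1/2$ is chosen so that $c_\psi\psi$ satisfies the Hölder bound in (C5). The constant $c_1$ will be taken small.

Put $\gamma_1=\gamma d/\{4(4\beta+d)\}$. In Cases 1–3, let $J=\lceil N^{\gamma_1}\rceil$. Since $\lambda\le2N^{-\gamma}$ and $\kappa\le\log N$, for large $N$ we have

$$
h^d\le N^{-3\gamma_1},\qquad Jh^d\le N^{-\gamma_1},\qquad\log(pJ)\ge\gamma_1\Lambda .
$$

In Case 4, let $J=1$.

Choose disjoint cubes $Q_1,\dots,Q_J\subset\Omega$ of side $h$, with centers $\mathbf z_a$ and union $S$. We may assume $|S|\le1/e$. Put $\psi_a(\mathbf u)=\psi\{(\mathbf u-\mathbf z_a)/h\}$, and let $\mathbf E_i$ be the matrix with a single 1 in position $(i,i)$. For $\theta=(i,a)$, the target is

$$
\boldsymbol\Sigma^\theta(\mathbf u)=\mathbf I+\eta\psi_a(\mathbf u)\mathbf E_i .
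$$

These targets satisfy (C5). They are at distance $\eta$ from each other and from $\mathbf I$. Let $P_\theta$ be the law of the data under $\theta$, and let $P_0$ be the law under the same construction with $\psi_a$ replaced by zero.

By Fano's inequality (Tsybakov, 2009, Chapter 2), any test among the $pJ$ hypotheses has maximal error probability at least

$$
1-\frac{\max_\theta\mathrm{KL}(P_\theta,P_0)+\log2}{\log(pJ)} .
$$

An estimator with error below $\eta/2$ identifies $\theta$, and $\eta\asymp r_\omega$. In Cases 1–3, it therefore suffices to prove

$$
\mathrm{KL}(P_\theta,P_0)\le Cc_1\Lambda \tag{11}
$$

with $C$ independent of $c_1\le1$, and then to take $c_1$ small.

**The state process.** Let $L=2\lceil\gamma_1\kappa/2\rceil$ in Case 1, and $L=2$ otherwise. Then $L\le2\kappa$. By continuity, there is $\pi\in(0,1/L]$ with

$$
L\pi(1-\pi)^{L-1}=|S| .
$$

Since $(1-\pi)^{L-1}\ge1/e$, it satisfies $L\pi\le e|S|$.

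For $k\in\mathbb Z$, take independent variables $\xi_k\sim\text{Bernoulli}(\pi)$, $\mathbf V_k$ uniform on $S$, and $\mathbf V_k^0$ uniform on $\Omega\setminus S$. We call these the design variables. Their law does not depend on $\theta$.

A *spell* starts on day $k$ if $\xi_k=1$ and $\xi_{k-1}=\dots=\xi_{k-L+1}=0$. It occupies days $k,\dots,k+L-1$, so spells never overlap. During the spell, the state alternates between $\mathbf V_k$ and its reflection through the center of its cube, beginning with $\mathbf V_k$. Because $\psi$ is odd,

$$
\psi_a(\mathbf U_{k+l})=(-1)^l\psi_a(\mathbf V_k),\qquad0\le l<L. \tag{12}
$$

Outside spells, $\mathbf U_k=\mathbf V_k^0$. Each day lies in a spell with probability $|S|$, so $(\mathbf U_k)$ is stationary and uniform on $\Omega$.

In each case below, $\overline{\boldsymbol\Sigma}_k$ depends only on $\mathbf U_k$ or on independent marks attached to the start of the current spell. Thus $(\overline{\boldsymbol\Sigma}_k,\mathbf U_k)$ depends only on variables with indices from $k-2L+2$ to $k$. It follows that $\alpha(j)=0$ for $j\ge2L-1$. The left side of (5) is then at most $2L|Q|\le M\kappa|Q|$.

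It remains to check the mixing bound at short lags. If $L=2$, then $\alpha(j)\le1/4\le e^{-j/M}$ for $j\le2$. In Case 1, recompute the process after day $k$ with $\xi_l$ set to zero for all $l\le k$. The result is independent of the process up to day $k$, and it differs from the original with probability at most $2L\pi\le2e|S|$. Since $L\le\gamma_1\log N+2$, for $j\le2L$ and large $N$,

$$
\alpha(j)\le4e|S|\le11N^{-\gamma_1}\le e^{-L/4}\le e^{-j/M}.
$$

So (C4) holds in all cases.

Revealing more variables can only increase a Kullback–Leibler divergence, so we reveal the design variables and condition on them. We also use a Gaussian bound of the kind employed by Munk and Schmidt-Hieber (2010). If $\mathbf A\succ0$ and $\mathbf A+\mathbf D\succeq\mathbf A/2$, then

$$
\mathrm{KL}\{N(0,\mathbf A+\mathbf D),N(0,\mathbf A)\}\le\tfrac12\|\mathbf A^{-1/2}\mathbf D\mathbf A^{-1/2}\|_F^2. \tag{13}
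$$

This follows by diagonalization from $y-\log(1+y)\le y^2$ for $y\ge-1/2$.

**Case 1: unexplained volatility.** If $\tau<(\kappa\lambda)^{\beta/d}$, then

$$
\rho_1\le(\kappa\lambda)^{\beta/d}\le(\log N)^{-3\beta/d}r_\omega,
$$

which contradicts $\rho_1\asymp r_\omega$ for large $N$. Hence $\tau\ge(\kappa\lambda)^{\beta/d}$, which gives $\rho_1\le\tau$. For small $c_1$, we thus have $\eta\le\tau_0:=\tau/(4M)\le1/2$.

Attach to a spell starting on day $k$ a vector $\boldsymbol\zeta_k$ of $p$ conditionally independent signs. The $i$th sign has mean $\eta\psi_a(\mathbf V_k)/\tau_0$, and the others have mean zero. Throughout day $k+l$ of the spell, let

$$
\boldsymbol\Sigma_t=\mathbf I+(-1)^l\tau_0\operatorname{diag}(\boldsymbol\zeta_k).
$$

Outside spells, let $\boldsymbol\Sigma_t=\mathbf I$. Start from $\mathbf X_0=0$. By (12), the target is $\boldsymbol\Sigma^\theta$. The daily ICM differs from its conditional mean by at most $2\tau_0\le\tau$, so (C1) holds.

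Given the design variables and the signs, the law of the prices does not depend on $\theta$. A sign with mean $\mu$ has divergence at most $\mu^2$ from a fair sign. The expected number of spells that meet days $1,\dots,N$ and lie in $Q_a$ is $(N+L-1)h^d/L$. As $L\ge\gamma_1\kappa$,

$$
\mathrm{KL}(P_\theta,P_0)\le\frac{2Nh^d\eta^2}{L\tau_0^2}\le\frac{CNh^{2\beta+d}}{\kappa\tau^2}=Cc_1^{2\beta+d}\Lambda .
$$

This proves (11).

**Case 2: intraday information.** Let $\mathbf X_0=0$, and let $\boldsymbol\Sigma_t=\boldsymbol\Sigma^\theta(\mathbf U_k)$ throughout day $k$. Reveal $\mathbf X$ at the integer times. After subtracting the previous close, the data are independent across days and assets. Only asset $i$ contributes to the divergence, and only on days with $\mathbf U_k\in Q_a$. On such a day its variance is $1+x$, with $|x|\le\eta$.

Revealing $X_i$ at all observation times gives $n+1$ independent Gaussian increments. By (13), the daily divergence is at most $(n+1)x^2/2$.

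If $\sigma>0$, we may instead reveal $X_i$ at the multiples of $1/K$ within the day, where $K=\lceil\sqrt n/\sigma\rceil$. These $K$ increments contribute at most $Kx^2/2$. After subtracting the linear interpolation of the revealed values, the observations are independent of the increments. Their covariance is $(1+x)\mathbf G+\sigma^2\mathbf I$, where $\mathbf G$ is a Brownian-bridge covariance matrix with $\operatorname{tr}\mathbf G\le n/(4K)$. If $\mu_l$ are the eigenvalues of $\mathbf G$, their contribution is at most

$$
\frac{x^2}2\sum_l\Big(\frac{\mu_l}{\mu_l+\sigma^2}\Big)^2\le\frac{x^2\operatorname{tr}\mathbf G}{2\sigma^2}\le\frac{x^2n}{8K\sigma^2}.
$$

The daily divergence is therefore at most $C\eta^2\min(n,\sqrt n/\sigma)\le C\eta^2/\Delta$. The expected number of contributing days is $Nh^d$, so

$$
\mathrm{KL}(P_\theta,P_0)\le CNh^{2\beta+d}/\Delta=Cc_1^{2\beta+d}\Lambda .
$$

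This proves (11).

**Case 3: overnight moves.** Here $\omega=1$ and $\sigma>0$. We move variance from the night into the first moments of the day. Put $x_k=\eta\psi_a(\mathbf U_k)$, start from $\mathbf X_0=0$, and let

$$
\boldsymbol\Sigma_{k-1+s}=\mathbf I+\frac{x_k}{2\eta}1\{s\le2\eta\}\mathbf E_i\quad(0<s\le1),\qquad
\mathbf O_k-\mathbf X_{k-1}\sim N(0,\mathbf I-x_k\mathbf E_i).
$$

The overnight moves are independent given the design variables. Then $\overline{\boldsymbol\Sigma}_k=\boldsymbol\Sigma^\theta(\mathbf U_k)$.

Reveal the closing prices. As in Case 2, it suffices to consider asset $i$ on one day with $\mathbf U_k\in Q_a$. Subtract the previous close, and index the $n$ noisy prices and the exact close by their times $s\in(0,1]$. Under $P_0$ their covariance matrix is

$$
\mathbf A=\mathbf 1\mathbf 1'+(s\wedge t)_{s,t}+\sigma^2\boldsymbol\Pi,
$$

where $\boldsymbol\Pi$ is the projection onto the $n$ noisy coordinates. Under $P_\theta$ it is $\mathbf A+\mathbf D$, where

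$$
D_{st}=w(s\wedge t)=w(s)+w(t)-w(s\vee t),\qquad w(s)=-x_k\{1-s/(2\eta)\}_+ .
$$

All spot and overnight variances are at least half of their values under $P_0$, so $\mathbf A+\mathbf D\succeq\mathbf A/2$.

Let $n_1$ be the number of observation times $s<2\eta$. If $n_1=0$, then $\mathbf D=0$. Otherwise $1\le n_1\le4n\eta$. The vector $\mathbf w=(w(s))_s$ and the matrix $\mathbf F=(w(s\vee t))_{s,t}$ are supported on these $n_1$ noisy coordinates, and their entries are bounded by $\eta$. From $\mathbf A\succeq\mathbf 1\mathbf 1'$ and $\mathbf A\succeq\sigma^2\boldsymbol\Pi$ we obtain

$$
\mathbf 1'\mathbf A^{-1}\mathbf 1\le1,\qquad\boldsymbol\Pi\mathbf A^{-1}\boldsymbol\Pi\preceq\sigma^{-2}\boldsymbol\Pi .
$$

Since $\mathbf D=\mathbf w\mathbf 1'+\mathbf 1\mathbf w'-\mathbf F$ and $\sigma\le M$,

$$
\|\mathbf A^{-1/2}\mathbf D\mathbf A^{-1/2}\|_F\le\frac{2\sqrt{n_1}\,\eta}{\sigma}+\frac{n_1\eta}{\sigma^2}\le\frac{Cn\eta^2}{\sigma^2}.
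$$

By (13),

$$
\mathrm{KL}(P_\theta,P_0)\le CNh^dn^2\eta^4/\sigma^4\le Cc_1^{4\beta+d}\Lambda .
$$

This proves (11).

**Case 4: the day boundary.** Take $\theta=(1,1)$, and choose $c_1$ so that $\eta\le1/(4n)$. For each spell consisting of days $k$ and $k+1$, with $k\ge0$, add to $\boldsymbol\Sigma_t=\mathbf I$ the perturbation

$$
\frac{\psi_1(\mathbf V_k)}2\big[1\{k-2\eta<t\le k\}-1\{k<t\le k+2\eta\}\big]\mathbf E_1 .
$$

Generate $\mathbf X_0$ by running the process from zero at time $-1$, and include it in $\mathcal F_0$. By (12), $\overline{\boldsymbol\Sigma}_k=\boldsymbol\Sigma^\theta(\mathbf U_k)$ for every $k\ge1$.

Each perturbation integrates to zero over $(k-2\eta,k+2\eta)$, and this interval contains no observation time. Hence $\int_{-1}^t\boldsymbol\Sigma_s\,ds=(t+1)\mathbf I$ at every observation time $t$. Given the design variables, the observed prices are centered Gaussian with the same covariance under both hypotheses. Thus $P_\theta=P_0$.

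The two targets are at distance $\eta\asymp n^{-1}$. Any estimator therefore has error at least $\eta/2$, with probability at least $1/2$, under one of them.

The four cases prove the lower bound. For large $N$, the assumptions of the theorem imply (C6) and $\bar r_\omega\le2r_\omega$, so Corollary 1 supplies the matching upper bound. ∎

### A.6 Proofs of Corollary 2 and Theorem 4

When $\tau=2M$, the first term of (2) has order $(\kappa\lambda)^{\beta/(2\beta+d)}$. For the middle term, the weighted arithmetic–geometric mean inequality gives

$$
\Big(\frac{\lambda}{n^2}\Big)^{\frac\beta{4\beta+d}}
=\Big(\lambda^{\frac\beta{2\beta+d}}\Big)^{\frac{2\beta+d}{4\beta+d}}\Big(\frac1n\Big)^{\frac{2\beta}{4\beta+d}}
\le\lambda^{\frac\beta{2\beta+d}}+\frac1n .
$$

Since $\lambda\le2N^{-\gamma}$, we also have $(\lambda\log^4N)^{\beta/d}=o(\lambda^{\beta/(2\beta+d)})$. Corollary 2 now follows from Corollary 1 and Theorem 3.

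For Theorem 4, work on the event of Corollary 1. Because $\boldsymbol\Sigma^*$ is positive semidefinite, the projection at most doubles the error. Hence $\|\widehat{\boldsymbol\Sigma}^*-\boldsymbol\Sigma^*\|_\infty\le CN^*\bar r_\omega$, and every feasible $\mathbf w$ satisfies

$$
|\widehat{\mathcal R}(\mathbf w)-\mathcal R(\mathbf w)|\le C\bar c^{\,2}N^*\bar r_\omega .
$$

Apply this to $\widehat{\mathbf w}$ and $\mathbf w^*$, and use $\widehat{\mathcal R}(\widehat{\mathbf w})\le\widehat{\mathcal R}(\mathbf w^*)$. This proves the first assertion.

The feasible set is convex, so optimality of $\mathbf w^*$ gives $(\widehat{\mathbf w}-\mathbf w^*)'\boldsymbol\Sigma^*\mathbf w^*\ge0$. Therefore

$$
\mathcal R(\widehat{\mathbf w})-\mathcal R(\mathbf w^*)\ge(\widehat{\mathbf w}-\mathbf w^*)'\boldsymbol\Sigma^*(\widehat{\mathbf w}-\mathbf w^*)\ge N^*\lambda_0\|\widehat{\mathbf w}-\mathbf w^*\|_2^2,
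$$

which proves the second assertion. ∎
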